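# On the minimax suboptimality of XGBoost

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ki and Guntuboyina identified the function class over which the XGBoost objective is posed. They showed that least squares over this class has risk $n^{-2/3}$ up to logarithms, and asked whether the XGBoost algorithm itself is minimax optimal. We show that in general it is not. For every depth, we construct a problem with a fixed number of ordinal features and Gaussian noise on which least squares keeps this rate, whereas XGBoost has risk of order at least $n^{-1/2}$. The bound holds for the actual top-down tree construction, for all learning rates in $(0,1]$, all $L^1$ and $L^2$ penalties, and a stopping time chosen by an oracle. The proof uses the fact that a tree is a simple function on a grid and involves few features along each path. The unused features keep greedy splits away from a localized interaction until the ensemble has overfitted the noise. We also prove an $n^{-1/2}$ lower bound under the uniform distribution on the square, for unpenalized boosting with globally optimal trees of depth two.

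## 1. Introduction

### 1.1. Motivation and summary of results

Gradient-boosted trees [7], and XGBoost [3] in particular, are a standard choice for tabular data. Ki and Guntuboyina [9] associate with XGBoost a class $\mathcal F^{d,s}(V)$. It consists of mixtures of depth-$s$ trees on $d$ features with total absolute leaf weight at most $V$. For designs with bounded density, they prove that least squares over this class has risk

$$O\big(n^{-2/3}(\log n)^{4(\min(s,d)-1)/3}\big),$$

which is minimax optimal up to logarithms. XGBoost does not compute this estimator, since it adds one greedily grown tree at a time and never revises earlier trees. Whether the algorithm is also minimax optimal is posed in [9] as an important open problem.

Our arguments are related to two observations that Filom, Miroshnikov, Kotsiopoulos and Ravi Kannan [6] used to compute feature attributions. First, a tree and its marginal expectations are constant on the cells of a grid. Second, a tree involves few features, and the others are null players. The first observation is used in one step of the proof of Theorem 3.5. The second resembles point (i) of our main argument, which concerns one small block of the grid:

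(i) A path of length $D$ can cut a block along at most $D$ features. If the remaining features carry a suitable noise pattern, a greedy split never selects either of the two features that matter.

(ii) The noise pattern protects the block until the ensemble alters it. Each alteration forces a definite drop in training loss, whatever the penalties and the learning rate are.

(iii) The algorithm cannot tell which block contains the signal. With constant probability, it therefore reaches that block only after overfitting many others.

Our results are as follows.

- ▶ On a design where least squares has risk $\tilde O(n^{-2/3})$, XGBoost has worst-case risk $\Omega(n^{-1/2})$; see Theorem 3.2 and Proposition 3.3.
- ▶ Tuning does not close the gap. An oracle choosing among $G\le n^{1/6}$ hyperparameter configurations, and among all stopping times, still has risk $\Omega(G^{-1}n^{-1/2})$.
- ▶ Dependent features and top-down growth are not the only causes. Theorem 3.5 gives the same rate for a uniform design and globally optimal trees.

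| Estimator | Design | Worst-case risk |
|---|---|---|
| Least squares [9] | bounded density | $\tilde O(n^{-2/3})$ |
| Least squares (Proposition 3.3) | Example 3.1 | $\tilde O(n^{-2/3})$ |
| XGBoost, any penalties (Theorem 3.2) | Example 3.1 | $\Omega(n^{-1/2})$ |
| Boosting optimal depth-two trees, no penalties (Theorem 3.5) | uniform | $\Omega(n^{-1/2})$ |

*Table 1. Risks over $\mathcal F^{d,s}(V)$. The lower bounds hold for every stopping rule.*

The design in Theorem 3.2 is discrete, whereas the upper bound of [9] is stated for bounded densities. This is why we prove Proposition 3.3. Theorem 3.5 meets the density assumption but concerns an idealized algorithm. For top-down trees under a bounded density, the question remains open.

### 1.2. Outline

Section 2 fixes notation, reviews earlier work and defines the algorithms. Section 3 presents the construction and the results. All proofs are in Appendix A.

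## 2. Preliminaries

### 2.1. Basic conventions and notation

- We observe $y_i=f^*(\mathbf X_i)+\xi_i$ for $1\le i\le n$. The $\mathbf X_i\in\mathbb R^d$ are i.i.d. with law $\mathrm P$. The $\xi_i$ are i.i.d., centered and independent of the $\mathbf X_i$.
- The norm of $L^2(\mathrm P)$ is $\|\cdot\|$, and the risk of an estimator $\hat f$ is $\mathbb E\|\hat f-f^*\|^2$.
- Following [9], consider functions $f=c+\int b\,d\mu(b)$. Here $b$ ranges over products of at most $s$ indicators $\mathbf 1(x_i\ge u)$ or $\mathbf 1(x_i<u)$, and $\mu$ is a finite signed measure. We write $f\in\mathcal F^{d,s}(V)$ if the infimum of the total variation of $\mu$ over such representations is at most $V$.
- We write $\operatorname{osc}_B f=\max_B f-\min_B f$. The notation $\tilde O$ hides powers of $\log n$.

### 2.2. A review of rates for boosting

Early-stopped boosting is consistent under general conditions [16], and it is minimax optimal with smoothing splines as base learners [2]. Over classes of bounded Hardy–Krause variation, the rate $\tilde O(n^{-2/3})$ is known for global least squares [4, 9] and for boosting followed by a lasso refit [14].

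Greedy fitting is known to be suboptimal as an approximation method for specially constructed dictionaries [10]. The bounds of [11] for componentwise boosting are slower than those for the lasso, but they are upper bounds. Neither gives a statistical lower bound for trees in fixed dimension.

That greedy splits miss an exclusive-or is folklore. Tan, Klusowski and Balasubramanian [15] turn this into lower bounds for greedy trees and forests in high dimension. In our setting the dimension is fixed and boosting may run indefinitely, so noise alone could eventually lead it to the right split. The main task is to determine what this costs.

### 2.3. XGBoost and its variants

Given a current model $f_t$ and a region $R$, let $W(R)$ be the number of observations in $R$. Let $S(R)$ be the sum of their residuals $y_i-f_t(\mathbf X_i)$. For penalties $\alpha,\lambda\ge0$, the *value* and the *score* of $R$ are

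$$v(R)=\operatorname{sign}(S)\frac{(|S|-\alpha)_+}{W+\lambda},\qquad \psi(R)=\frac{(|S|-\alpha)_+^2}{W+\lambda}.\tag{2.1}$$

Both are zero when $W=0$.

**Definition 2.1.** An *XGBoost-type procedure of depth $D$* starts from $f_0=0$. In round $t$, it chooses $\alpha,\lambda\ge0$ and $\nu\in(0,1]$, and grows a tree of depth at most $D$ from the root.

Whenever a node $N$ is split, the feature and the threshold maximize the total score of the two children, and this maximum exceeds $\psi(N)$. The tree may then be pruned, and

$$f_{t+1}=f_t+\nu\sum_{\text{leaves }R}v(R)\mathbf 1_R.$$

An arbitrary rule chooses $\alpha,\lambda,\nu$, selects the nodes to split, breaks ties and prunes. It may use the design and an independent random seed. It sees the responses only through the sums $S$ over nodes created so far, in any round, and over the children of their candidate splits.

This includes XGBoost with exact split finding and any `alpha`, `lambda` and `gamma`, with depth-wise or leaf-wise growth. It also includes Friedman's least squares boosting. Starting from the sample mean amounts to a first round with a single leaf.

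## 3. Main results

### 3.1. An interaction hidden in one block of a grid

**Example 3.1.** Let $d=2D+2$ and let $K$ be a positive integer. Draw $j$ uniformly from $\{1,\dots,K\}$ and, independently, $\omega$ uniformly from $\{0,1\}^d$. Let $\mathrm P_K$ be the law of

$$\mathbf X=(2j+\omega_1,\dots,2j+\omega_d).$$

We call a pair $a=(j,\omega)$ a *cell*. The $2^d$ cells with a given $j$ form the *block* $B_j$.

Given $V,\sigma>0$, put $A=\min(\sigma,V/16)$. For $1\le J\le K$, define

$$f_J^*(\mathbf x)=A\,h_J(x_1)h_J(x_2),\qquad h_J(x)=\mathbf 1(x\ge2J)-2\cdot\mathbf 1(x\ge2J+1)+\mathbf 1(x\ge2J+2).$$

This is a combination of nine quadrant indicators with total absolute weight $16A$. Hence $f^*_J\in\mathcal F^{d,s}(V)$ for every $s\ge2$. It equals $A(-1)^{\omega_1+\omega_2}$ on $B_J$ and vanishes on the other blocks, so $\|f_J^*\|^2=A^2/K$.

Missing the signal in this example costs about $1/K$. Fitting the noise in a constant fraction of the blocks costs about $K/n$. We shall see that XGBoost must incur one of these costs, and they balance at $K\asymp\sqrt n$.

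### 3.2. XGBoost is not minimax optimal

**Theorem 3.2.** *For every $D\ge1$ there are constants $C\ge1$, $c>0$ and $n_0$, depending only on $D$, with the following property. Let $n\ge n_0$, $1\le G\le n^{1/6}$ and $K=\lceil CG\sqrt n\rceil$. Fix any $G$ XGBoost-type procedures of depth $D$, with iterates $f_t^{(g)}$. Then there is a $J$ such that, for the design $\mathrm P_K$, the target $f_J^*$ and $N(0,\sigma^2)$ noise,*

$$\mathbb P\Big(\min_{1\le g\le G}\ \inf_{t\ge0}\ \|f_t^{(g)}-f_J^*\|^2\ge\frac{A^2}{K}\Big)\ge c.$$

On this event, no iterate of any of the procedures improves on the zero function. The next result shows that the design itself is not the difficulty.

**Proposition 3.3.** *Take $K$ and the noise as in Theorem 3.2, and let $s\ge2$. For all large $n$, every least squares estimator $\hat f$ over $\mathcal F^{d,s}(V)$ satisfies*

$$\sup_{f^*\in\mathcal F^{d,s}(V)}\mathbb E\|\hat f-f^*\|^2\le C'n^{-2/3}(\log n)^{1/3}$$

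*under $\mathrm P_K$, where $C'$ depends only on $D,V,\sigma$.*

The proofs are in Appendices A.1 and A.2. Taking $s=D\ge2$ and $G=1$, the worst-case risk of XGBoost exceeds the minimax risk by a factor of order at least $n^{1/6}/(\log n)^{1/3}$. A search over $n^{o(1)}$ configurations leaves a factor $n^{1/6-o(1)}$.

**Remark 3.4.** The constant $c$ decays doubly exponentially in $D$, so Theorem 3.2 is a statement about rates. It does not cover row or column subsampling, or restricted sets of candidate thresholds. A minimum leaf size of at most $n/(2^{d+1}K)$ has no effect on the proof.

### 3.3. Optimal trees do not restore the rate

Let $\mathrm P$ now be uniform on $[0,1]^2$. As in [9], allow as thresholds the midpoints of consecutive observed values of a feature. Let $\mathcal T$ be either the family of all trees of depth at most two, or the family of oblivious ones, whose nodes at each level share one split.

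Starting from $f_0=0$, each round fits the residuals by a least squares tree from $\mathcal T$ and adds it with a learning rate $\nu_t\in(0,1]$. Empty leaves receive the value zero.

**Theorem 3.5.** *Let the noise take each of the values $\pm1$ with probability $n^{-1/2}/2$, and the value $0$ otherwise. For every $V>0$ there is a $c>0$ such that, for all large $n$, some $f^*\in\mathcal F^{2,2}(V)$ satisfies*

$$\mathbb P\Big(\inf_{t\ge0}\|f_t-f^*\|^2\ge c\,n^{-1/2}\ \text{ for every sequence }(\nu_t)\Big)\ge\frac45.$$

The proof is in Appendix A.3. The target is a fine checkerboard, which correlates only weakly with each leaf. Learning it takes so many steps that the ensemble fits the noise along the way. We detect this in the marginal expectations of the ensemble.

## Appendix A. Technical proofs

### A.1. Proof of Theorem 3.2

Let $M=2^dK$ be the number of cells, let $m=n/M$, and let $n_a$ be the number of observations in cell $a$. We measure counts in units of $m$, sums in units of $\sigma\sqrt m$, and function values in units of $\sigma/\sqrt m$. This only rescales $\alpha$ and $\lambda$ in (2.1). Put $w_a=n_a/m$ and $\|u\|_w^2=\sum_aw_au_a^2$.

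Set $\eta=1/100$. Until the last step of the proof we assume

$$|w_a-1|\le\eta/D\quad\text{for all cells }a.\tag{A.1}$$

Every cell is then occupied, and we identify a node with the set of cells it contains.

Consider a run of a procedure on responses with cell sums $z_a$. Write $\rho_a=z_a/w_a$ and $\mathcal E_t=\|\rho-f_t\|_w^2$. A leaf lowers $\mathcal E_t$ by $2\nu vS-\nu^2v^2W$. Since $vS\ge0$ and $|\nu vW|\le|S|$, we get

$$\mathcal E_t-\mathcal E_{t+1}\ge\nu\Theta,\qquad\Theta:=\sum_{\text{leaves}}|v||S|\ \ge\ \Gamma:=\sum_{\text{leaves}}\psi.\tag{A.2}$$

A split on feature $i$ *cuts $B_j$ along $i$* if both children meet $B_j$. Its threshold then separates $2j$ from $2j+1$, so it cuts no other block. If a node $N$ meets $B_j$, then $N\cap B_j$ is a face of the cube $\{0,1\}^d$. The fixed coordinates of this face are those along which ancestors of $N$ cut $B_j$. We write $N^{<j}$ for the part of $N$ in blocks of index below $j$, and define $N^{\le j}$, $N^{>j}$ and $N^{\ge j}$ similarly.

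Define the pattern

$$p(\omega)=\sum_{l=1}^D(\omega_{2l+1}-\omega_{2l+2}).$$

Call $B_j$ *good* if each of its cells $a=(j,\omega)$ satisfies

$$|\rho_a-p(\omega)|\le\eta\qquad\text{and}\qquad|n_a-m|\le2^d\sqrt m.$$

Let $\tau_j$ be the first $t$ with $\operatorname{osc}_{B_j}f_t>\eta$, or $\infty$ if there is none. A good block is *intact* in the rounds $t<\tau_j$.

Suppose a node $N$ of depth at most $D-1$ meets an intact block in a face $F$. Some pair $i^+=2l+1$, $i^-=2l+2$ is free in $F$, so $|F|\ge4$. For a free coordinate $i$, let $F_i=\{\omega\in F:\omega_i=0\}$.

Let $\tilde p$ be $p$ minus its unweighted average over $F$, so that $|\tilde p|\le D$. For some constant $\bar r$, we have $|\rho_a-f_t(a)-\bar r-\tilde p(\omega)|\le2\eta$ on $F$. By (A.1), it follows that $w_a(\rho_a-f_t(a)-\bar r)$ is within $4\eta$ of $\tilde p(\omega)$. For $U\subseteq F$, put

$$q(U)=|F|^{-1}\big(W(U),\,S(U)-\bar rW(U)\big).$$

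Up to an error of at most $4\eta$ in each coordinate,

$$q(\varnothing)=(0,0),\quad q(F)\approx(1,0),\quad q(F_{i^\pm})\approx\big(\tfrac12,\mp\tfrac14\big),\quad q(F_i)\approx\big(\tfrac12,0\big)\ \text{ for free }i\in\{1,2\}.\tag{A.3}$$

The first lemma uses convexity of the split criterion, a classical device in the search for optimal splits [1, 5, 13].

**Lemma A.1.** *No split cuts an intact block along feature $1$ or $2$, even before pruning.*

*Proof.* Suppose the split of $N$ cuts the intact block $B_j$ along $i\in\{1,2\}$. The identity

$$\psi=\sup_{u\in\mathbb R}\big(2uS-2\alpha|u|-u^2(W+\lambda)\big)$$

shows that $\psi$ is convex in $(W,S)$. Hence the total score of $N^{<j}\cup U$ and its complement in $N$ is a convex function $\Psi$ of $q(U)$.

Each of the four choices $U=\varnothing,F,F_{i^+},F_{i^-}$ gives either a candidate split or the unsplit node. Thus $\Psi(q(F_i))$ is at least the value of $\Psi$ at each of these four points.

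Take $u\in\mathbb R^2$ with $|u_1|+|u_2|=1$. By (A.3), one of the four choices satisfies

$$u\cdot\big(q(U)-q(F_i)\big)\ge\max(|u_1|/2,|u_2|/4)-8\eta\ge\tfrac16-8\eta>0.$$

So $q(F_i)$ is interior to the convex hull of the four points. A convex function with an interior maximum is constant, and therefore $\Psi$ is constant near $q(F_i)$.

The chosen split has positive score, so one of its children has $|S|>\alpha$. This makes $\Psi$ strictly convex in its second coordinate near $q(F_i)$, a contradiction. ∎

**Lemma A.2.** *In every round,*

$$\sum_{j:\ B_j\text{ intact}}\operatorname{osc}_{B_j}(f_{t+1}-f_t)\le2^{d+D+2}(\mathcal E_t-\mathcal E_{t+1}).$$

*Proof.* The tree cuts fewer than $2^D$ blocks and is constant on each of the others. By (A.2), it suffices to prove

$$|v(R)|\le2^{d+1}\Theta\tag{A.4}$$

for every leaf $R$ that meets an intact block $B_j$ without containing it.

If $\alpha>1/12$, every leaf with $v\neq0$ has $|S|>1/12$. Then $|v(R)|\le12\Theta$, which gives (A.4) because $d\ge4$.

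Now suppose $\alpha\le1/12$. Let $N$ be the parent of $R$ and let $F=N\cap B_j$. Consider

$$U_0=N^{<j},\qquad U_1=N^{<j}\cup F_{i^+},\qquad U_2=N^{\le j}.$$

Each of these sets is empty, equal to $N$, or a child of a candidate split of $N$. The split of $N$ is optimal and every later split increases the total score. Hence $\psi(U_k)\le\Gamma$ for $k=0,1,2$.

Put $\theta=W(F_{i^+})/W(F)\in(0,1)$. The terms involving $\bar r$ cancel in $S(F_{i^+})-\theta S(F)$, so (A.3) gives

$$|S(U_1)-(1-\theta)S(U_0)-\theta S(U_2)|=|S(F_{i^+})-\theta S(F)|\ge|F|\big(\tfrac14-8\eta\big)>\tfrac23.$$

Thus $|S(U_k)|\ge1/3$ for some $k$, and $\Gamma\ge1/\big(16(W(N^{\le j})+\lambda)\big)$. The same argument applies to $N^{>j}$, $N^{>j}\cup(F\setminus F_{i^+})$ and $N^{\ge j}$. Consequently,

$$\Gamma\ge\frac1{16(W_*+\lambda)},\qquad W_*=\min\big(W(N^{\le j}),W(N^{\ge j})\big).$$

If $F\ne B_j$, an ancestor of $N$ has cut $B_j$, so $N^{<j}$ or $N^{>j}$ is empty. If $F=B_j$, the split of $N$ cuts $B_j$, so $R$ contains $N^{<j}$ or $N^{>j}$. In both cases,

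$$W_*\le W(R)+W(B_j)\le2^{d+1}W(R).$$

It follows that

$$v(R)^2=\frac{\psi(R)}{W(R)+\lambda}\le\frac{2^{d+1}\Gamma}{W_*+\lambda}\le2^{d+5}\Gamma^2.$$

Since $\Gamma\le\Theta$ and $d\ge4$, this implies (A.4). ∎

*Proof of Theorem 3.2.* We compare the run on the true data with a run from which the signal has been removed.

**Step 1: few blocks lose their protection early.** Fix $\Delta>0$. Let $t_*$ be the first $t$ with $\mathcal E_0-\mathcal E_t>\Delta$, or $\infty$ if there is none.

For a good block with $\tau_j<t_*$, the oscillations of the increments $f_{t+1}-f_t$ over the rounds $t<\tau_j$ sum to more than $\eta$. Summing Lemma A.2 over the rounds before the largest such $\tau_j$ gives

$$\#\{j:B_j\text{ good},\ \tau_j<t_*\}\le C_1\Delta,\qquad C_1=2^{d+D+2}/\eta.\tag{A.5}$$

**Step 2: the signal is invisible up to time $t_*$.** Suppose $B_J$ is good and $\tau_J\ge t_*$. Let $\chi$ equal $(-1)^{\omega_1+\omega_2}$ on $B_J$ and zero elsewhere. In our units, $f_J^*=b\chi$ with $b=A\sqrt m/\sigma$. Put

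$$\beta^2=2^db^2=\frac{A^2n}{\sigma^2K}\le\frac nK.$$

Let $f'_t$ be the iterates of the same procedure, with the same seed, on the cell sums $z+b\chi$. We claim that $f_t'=f_t$ for $t\le t_*$.

By Lemma A.1, in the rounds $t<t_*$ of the original run, every node meeting $B_J$ does so in a face with $\omega_1$ and $\omega_2$ both free. A child of a candidate split fixes at most one of them. Hence $\chi$ sums to zero over every region that the procedure inspects. By induction over its decisions, the two runs see the same numbers and build the same trees. This proves the claim.

For $t\le t_*$, the restriction of $f'_t$ to $B_J$ does not depend on $\omega_1$ or $\omega_2$. It is therefore orthogonal to $\chi$, and

$$\sum_a\big(f'_t(a)-b\chi_a\big)^2\ge\beta^2.\tag{A.6}$$

**Step 3: after time $t_*$, the noise has been overfitted.** Assume in addition that

$$\mathcal E_0\le2M\qquad\text{and}\qquad\Delta\ge8\beta\sqrt{2M}.\tag{A.7}$$

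The cell means in the second run are $\rho+u$, where $u_a=b\chi_a/w_a$. By (A.1), we have $\|u\|_w+\|u-b\chi\|_w\le2\beta$. The training loss of the second run is also non-increasing, by (A.2). So for $t\ge t_*$,

$$\sqrt{\mathcal E_0}-\|u-b\chi\|_w-\|f'_t-b\chi\|_w\ \le\ \|\rho+u-f'_t\|_w\ \le\ \|\rho+u-f_{t_*}\|_w\ \le\ \sqrt{\mathcal E_{t_*}}+\|u\|_w.$$

Moreover, $\sqrt{\mathcal E_0}-\sqrt{\mathcal E_{t_*}}\ge\Delta/(2\sqrt{2M})\ge4\beta$. Thus $\|f'_t-b\chi\|_w\ge2\beta$, and (A.6) holds for these $t$ too. In the original units, (A.6) states that

$$\|f'_t-f_J^*\|^2\ge\sigma^2\beta^2/n=A^2/K\qquad\text{for all }t.\tag{A.8}$$

**Step 4: averaging over the location of the signal.** Let $\mathbb P_0$ be the law of the design, the seeds and $z$ when $f^*=0$. Given the design, the $z_a$ are independent $N(0,w_a)$ variables.

By Chebyshev's inequality, a given block meets the count condition for goodness with probability at least $1-2^{-d}$. For large $m$, this condition gives $w_a\in[1/2,2]$ on the block. Hence each block is good with probability at least some $\pi>0$ depending only on $D$. Choose

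$$\Delta=\frac{\pi K}{4GC_1},\qquad C=\frac{2^{(d+11)/2}C_1}{\pi}.$$

Since $K\ge CG\sqrt n$ and $\beta^2\le n/K$, the second inequality in (A.7) holds.

As $G\le n^{1/6}$, the count $m$ is at least a constant times $n^{1/3}$. By Chernoff's bound, (A.1) fails with probability $o(1)$. Given (A.1), the variable $\mathcal E_0$ is chi-squared with $M$ degrees of freedom, so it exceeds $2M$ with probability at most $2/M$.

Let $\Omega_J$ be the event that (A.1) and (A.7) hold, $B_J$ is good, and $\tau_J\ge t_*$ for each of the $G$ procedures run on $z$. For large $n$, (A.5) gives

$$\frac1K\sum_J\mathbb P_0(\Omega_J)\ge\pi-o(1)-\frac{GC_1\Delta}{K}\ge\frac\pi2.$$

Fix $J$ with $\mathbb P_0(\Omega_J)\ge\pi/2$.

Now let the target be $f_J^*$, and define $z$ as the vector of observed cell sums minus $b\chi$. Given a design satisfying (A.1), the $z_a$ are independent $N(\mu_a,w_a)$ variables with $\mu_a=b(w_a-1)\chi_a$. Their density relative to $\mathbb P_0$ is

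$$L=\exp\sum_{a\in B_J}\Big(\mu_a\rho_a-\frac{\mu_a^2}{2w_a}\Big).$$

On $\Omega_J$, each $a\in B_J$ satisfies $|\mu_a|=(A/\sigma)|n_a-m|/\sqrt m\le2^d$ and $|\rho_a|\le D+1$. Thus $L\ge L_0$ on $\Omega_J$, for some $L_0>0$ depending only on $D$.

Under the target $f_J^*$, the event $\Omega_J$ therefore has probability at least $c=L_0\pi/2$. On this event the actual runs are the runs $f'_t$ of Step 2, and (A.8) holds for all $G$ procedures. ∎

### A.2. Proof of Proposition 3.3

We reduce to one-dimensional total variation regression, for which the exponent $2/3$ is classical [12]. We use the original units.

Put $e=\hat f-f^*$. For fixed $\omega$, a product of threshold indicators is the indicator of an interval of values of $j$. Hence $j\mapsto e(j,\omega)$ has total variation at most $4V$.

Condition on a design satisfying (A.1), and let $Z_a$ be the sum of the noise in cell $a$. The definition of least squares gives

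$$Q^2:=\sum_an_ae_a^2\le2\sum_aZ_ae_a.$$

Let $k=\lceil(n\log n)^{1/3}\rceil$, which is at most $K$ for large $n$. For each $\omega$, divide the $K$ cells into $k$ consecutive segments $I$ of at most $2K/k$ cells. Write $n_I$ and $Z_I$ for the totals over a segment, and note that $n_I\le n/k$.

Put $U^2=\sum_IZ_I^2/n_I$. Let $H$ be the largest absolute partial sum of $Z_a-n_aZ_I/n_I$ within a segment. Cauchy–Schwarz and summation by parts give

$$\sum_aZ_ae_a\le UQ+2^{d+2}VH,\qquad\text{so}\qquad Q^2\le4U^2+2^{d+4}VH.$$

We have $\mathbb EU^2=2^dk\sigma^2$. There are $M$ partial sums, each centered Gaussian with variance at most $\sigma^2n/k$. Hence $\mathbb EH\le\sigma\sqrt{2(n/k)\log(2M)}$. Since $\|e\|^2\le2Q^2/n$, the stated bound follows on (A.1).

For an arbitrary design, $\operatorname{osc}e\le2V$. The sample mean of $e$ equals that of the noise, because constants are unconstrained. So the conditional risk is at most $8V^2+2\sigma^2$. Finally, (A.1) fails with probability at most $2M\exp(-\eta^2m/(3D^2))=o(1/n)$. ∎

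### A.3. Proof of Theorem 3.5

Put

$$\kappa=\min(1/300,V/64),\qquad\delta=\kappa n^{-1/4},\qquad q=\lceil n^{1/8}\rceil.$$

Let $h$ alternate between $1$ and $-1$ on $2q$ equal half-open subintervals of $[1/4,3/4)$, and vanish elsewhere. Take $f^*(\mathbf x)=\delta h(x_1)h(x_2)$. Then $\|f^*\|=\delta/2$. The jumps of $h$ have total size $4q$, and $16q^2\delta\le64\kappa$, so $f^*\in\mathcal F^{2,2}(V)$.

Let $\theta=\kappa/500$, $I=[\theta,1-\theta]$ and $Q=I^2$. Divide $Q$ into $q^2$ equal squares, and let a bar denote averaging over these squares. Let $\varphi_a$ be $\mathbf 1(x\ge a)$ minus its average over $I$, and put $\varphi_{ab}(\mathbf x)=\varphi_a(x_1)\varphi_b(x_2)$.

Call observation $i$ a *spike* if $\xi_i\ne0$. The allowed thresholds divide each axis into $n$ intervals. Let $\ell_{ik}$ be the length of the interval containing the $k$th coordinate of $\mathbf X_i$. We write $|\cdot|$ and $\langle\cdot,\cdot\rangle$ for the Euclidean norm and inner product of vectors of sample values.

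For large $n$, the following hold together with probability at least $4/5$.

(a) The number of spikes lies in $[0.9\sqrt n,1.1\sqrt n]$. At most $5\theta\sqrt n$ of them lie outside $Q$, and at most $2\sqrt n/q^2$ lie in any one small square.

(b) For $u\in\{\theta,1/4\}$, each corner square of $[0,1]^2$ with side $u$ contains at least $u^2n/2$ observations.

(c) $|\langle\xi,f^*\rangle|\le\kappa^2\sqrt n$.

(d) $\sum_{\text{spikes }i}1/\ell_{ik}\le40n^{3/2}$ for $k=1,2$.

(e) $\big|\sum_{\mathbf X_i\in Q}\xi_i(\varphi_{ab}-\bar\varphi_{ab})(\mathbf X_i)\big|\le n^{1/5}$ whenever $a,b\in I$ are allowed thresholds or jump points of $h$.

Indeed, (a) and (b) follow from Chernoff's bound, and (c) from Chebyshev's inequality. Each of the $n$ intervals has length at least half the sum of two adjacent uniform spacings. That sum is $\mathrm{Beta}(2,n-1)$, and its reciprocal has mean $n$. So each sum in (d) has mean at most $2n^{3/2}$, and (d) fails with probability at most $1/10$.

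The function in (e) is bounded by $2$ and supported on one row and one column of small squares. By (a), these contain at most $4n^{3/8}$ spikes. Hoeffding's inequality for the signs of the spikes, with a union bound over $O(n^2)$ pairs, gives (e).

Assume (a)–(e). Fix $t$ and write $e=f_t-f^*$. We may suppose $\|e\|\le\delta/4$, since otherwise there is nothing to prove.

Let $r_u$ be the residual vector in round $u$, and let $g_u$ be the Euclidean norm of the tree fitted to it. Put $\Lambda=\sum_{u<t}\nu_ug_u$ and $\Delta_u=|y|^2-|r_u|^2$. Each fit is an orthogonal projection, and any single observation is a leaf of some tree in $\mathcal T$. Therefore

$$|r_u|^2-|r_{u+1}|^2\ge\nu_ug_u^2,\qquad g_u\ge\max_i|r_{u,i}|\ge|r_u|/\sqrt n.$$

These give $|r_u|-|r_{u+1}|\ge\nu_ug_u/(2\sqrt n)$, and so

$$\Lambda\le2\sqrt n\,|y|\le4n^{3/4}.\tag{A.9}$$

**Step 1: learning the signal takes many steps.** We have $\int f_tf^*\ge\delta^2/8$. The integral of $f^*$ over a leaf vanishes unless the leaf is a quadrant with its corner in $(1/4,3/4)^2$. In that case the integral is at most $\delta/(16q^2)$ in absolute value, and (b) bounds the absolute leaf value by $g_u\sqrt{32/n}$. A tree has at most four leaves, so

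$$\frac{\delta^2}8\le\frac{\sqrt2\,\delta\Lambda}{q^2\sqrt n},\qquad\text{which gives}\qquad\Lambda\ge\frac{\kappa\sqrt n}{12}.$$

**Step 2: the training loss has dropped.** We claim that $\Delta_t\ge\kappa\sqrt n/24$. If $g_u\ge1/2$ for all $u<t$, this follows from $\Delta_t\ge\Lambda/2$.

Otherwise, let $u<t$ be the first round with $g_u<1/2$. We use an argument of Jones [8]. By optimality of the tree in round $u$,

$$|\langle r_u,f_u\rangle|\le g_u\sum_{k<u}\nu_kg_k\le\sum_{k<u}\nu_kg_k^2\le\Delta_u.$$

Hence $|f_u|^2=\Delta_u-2\langle r_u,f_u\rangle\le3\Delta_u$. All residuals in round $u$ are smaller than $1/2$ in absolute value, so $|f_u(\mathbf X_i)|\ge0.4$ at every spike. Thus $\Delta_t\ge\Delta_u\ge\sqrt n/21$, which proves the claim.

Next, $\Delta_t=2\langle\xi,f^*\rangle+|f^*|^2+2\langle\xi,e\rangle-|e|^2$. Outside $Q$, use $2\xi_ie(\mathbf X_i)-e(\mathbf X_i)^2\le\xi_i^2$. With (a) and (c), we obtain

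$$\sum_{\mathbf X_i\in Q}\xi_ie(\mathbf X_i)\ge\frac12\Big(\frac\kappa{24}-3\kappa^2-5\theta\Big)\sqrt n\ge\frac{\kappa\sqrt n}{100}.\tag{A.10}$$

**Step 3: the drop is visible in the population error.** Let $e_1(x_1)$ be the average of $e$ over $x_2\in I$, and define $e_2(x_2)$ likewise. Let $e_0$ be the average of $e$ over $Q$, and put $e^\circ=e-e_1-e_2+e_0$.

Since $h$ has mean zero on $I$, the functions $e_1$ and $e_2$ are marginal expectations of the ensemble $f_t$ alone. They are constant on the intervals of its grid (cf. [6, Theorem 3.2]). Their $L^2[0,1]$ norms are at most $\sqrt2\|e\|$. By Cauchy–Schwarz and (d), each contributes at most $9n^{3/4}\|e\|$ to the left side of (A.10).

The functions $e_0$ and $\bar e^\circ$ are orthogonal projections of $e$ in $L^2(Q)$ and are constant on the small squares. By (a), they contribute $O(\sqrt n\,\|e\|)$.

It remains to treat $e^\circ-\bar e^\circ$. On $Q$, a leaf indicator depends on at most one feature unless the leaf is a quadrant with its corner in $Q$. By (b), such a quadrant has value $O(g_u/\sqrt n)$. Hence, on $Q$,

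$$e^\circ=\sum_{a,b}c_{ab}\varphi_{ab},\qquad\sum_{a,b}|c_{ab}|\le64\kappa+O(\Lambda/\sqrt n)=O(n^{1/4}),$$

where we used (A.9). By (e), the contribution of $e^\circ-\bar e^\circ$ is $O(n^{9/20})$.

Combining these bounds with (A.10) gives

$$\frac{\kappa\sqrt n}{100}\le19n^{3/4}\|e\|+o(\sqrt n).$$

Thus $\|e\|\ge\kappa n^{-1/4}/2000$ for large $n$. None of the estimates depends on $t$ or on the learning rates. ∎

## References

[1] L. Breiman, J. Friedman, R. Olshen and C. Stone. *Classification and Regression Trees*. Wadsworth, 1984.

[2] P. Bühlmann and B. Yu. Boosting with the $L_2$ loss: regression and classification. *J. Amer. Statist. Assoc.*, 98, 2003.

[3] T. Chen and C. Guestrin. XGBoost: A scalable tree boosting system. *KDD*, 2016.

[4] B. Fang, A. Guntuboyina and B. Sen. Multivariate extensions of isotonic regression and total variation denoising via entire monotonicity and Hardy–Krause variation. *Ann. Statist.*, 49, 2021.

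[5] U. Fayyad and K. Irani. On the handling of continuous-valued attributes in decision tree generation. *Machine Learning*, 8, 1992.

[6] K. Filom, A. Miroshnikov, K. Kotsiopoulos and A. Ravi Kannan. On marginal feature attributions of tree-based models. arXiv:2302.08434, 2023.

[7] J. Friedman. Greedy function approximation: a gradient boosting machine. *Ann. Statist.*, 29, 2001.

[8] L. Jones. On a conjecture of Huber concerning the convergence of projection pursuit regression. *Ann. Statist.*, 15, 1987.

[9] D. Ki and A. Guntuboyina. What functions does XGBoost learn? arXiv:2601.05444, 2026.

[10] J. Klusowski and J. Siegel. Sharp convergence rates for matching pursuit. arXiv:2307.07679, 2023.

[11] Y. Luo, M. Spindler and J. Kück. High-dimensional $L_2$Boosting: rate of convergence. arXiv:1602.08927, 2016.

[12] E. Mammen and S. van de Geer. Locally adaptive regression splines. *Ann. Statist.*, 25, 1997.

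[13] S. Morishita and J. Sese. Traversing itemset lattices with statistical metric pruning. *PODS*, 2000.

[14] A. Schuler, Y. Li and M. van der Laan. Lassoed tree boosting. arXiv:2205.10697, 2022.

[15] Y. S. Tan, J. Klusowski and K. Balasubramanian. Statistical-computational trade-offs for recursive adaptive partitioning estimators. Preprint, 2024.

[16] T. Zhang and B. Yu. Boosting with early stopping: convergence and consistency. *Ann. Statist.*, 33, 2005.
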